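\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{It's All in One Product: A Short Proof of Fixed-Parameter Tractability for Skill-Based Centralities with Small Tasks.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Istrate, Bonchi\c{s} and Gatina showed that polynomial-time computable semivalues of cooperative skill games are fixed-parameter tractable in $k$, the largest number of skills (counted with multiplicity) required by a task. We give a short proof with the same $2^k\cdot\mathrm{poly}$ running time. For each task, the marginal contributions of a player, summed by coalition size, are coefficients of a single product of binomials whose exponents are capped at the task's requirements. Evaluating this product, instead of expanding it, achieves the same time bound in polynomial space. As an application we obtain both bounds for the Helping Shapley value and the helping centrality derived from it.
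\end{abstract}

\section{Introduction}

A standard way to rank the nodes of a network is to make them the players of a coalitional game and apply a solution concept such as the Shapley value \cite{skibski,tarkowski}. Istrate, Bonchi\c{s} and Gatina \cite{ibg} proposed using \textit{cooperative skill games} \cite{bachrach} for this purpose, so that the rank of a node reflects what it is able to do. The central algorithmic result of their paper \cite[Theorem 6]{ibg} is that semivalues of such games, provided their weights are computable in polynomial time, are fixed-parameter tractable in the size of the largest task.

Their proof reduces to one task and characterizes the ordered coalitions for which a player is pivotal. It then sorts these by size and by the skills they cover, and counts them in a three-index table. The table is filled from initial conditions by a two-case recurrence, which contains a further sum over submultisets.

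We show that \textbf{everything after the reduction to one task can be replaced by one application of the distributive law.} Encode each player by the product of its skills. Adding a player to a coalition then becomes multiplication by a monomial $X$, and taking the player's marginal contribution becomes multiplication by $X-1$. No description of pivotal coalitions is needed, and there is no recurrence to set up or verify. The idea of using such products comes from the generating function method for voting games \cite{mann,brams,algaba}.

We first prove the theorem of \cite{ibg} in full: for multiset tasks, arbitrary skill sets and every polynomial-time computable family of semivalues, with their running time (Theorem~\ref{fpt}). Next we show that, under the same assumptions, the product also yields an algorithm with that running time and only polynomial space (Theorem~\ref{space}). Finally we apply it to two of the helping measures of \cite{ibg} (Corollary~\ref{help}). The proof of Theorem~\ref{fpt} is complete in Section~\ref{param} and uses no auxiliary result. The proof of Theorem~\ref{space} is in the Supplemental Material.

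\section{Preliminaries and Notations}

\noindent\textbf{Skill games.} A \textit{cooperative skill game} (CSG) $\Gamma$ has players $N=\{1,\ldots,n\}$, a finite set of skills, and a list of tasks. Player $j$ owns a set $Sk_j$ of skills, and $P(s)$ is the set of players owning skill $s$. As in \cite{ibg}, a task is a \textit{multiset} of skills, together with a rational profit. A coalition $C\subseteq N$ \textit{completes} a task containing $m_s$ copies of each skill $s$ if
\[
|C\cap P(s)|\geq m_s \quad\text{for all } s.
\]
The value $v(C)$ is the total profit of the tasks that $C$ completes. The \textit{size} of a task is its cardinality as a multiset, $\sum_s m_s$. This is the parameter used in \cite{ibg}, whose table is indexed by the submultisets of a task.

\medskip
\noindent\textbf{Semivalues.} Let $\beta_n$ be a probability distribution on $\{0,\ldots,n-1\}$. The associated \textit{semivalue} \cite{dubey} of player $i$ is\footnote{As usual, the average is over coalitions that do not contain $i$. Averaging over all coalitions of size $r$ would only replace $\binom{n-1}{r}$ by $\binom{n}{r}$. Our proofs compute the numbers $c_r$ and so cover both conventions.}
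\begin{equation}\label{semi}
\Phi_i^\beta(v)=\sum_{r=0}^{n-1}\frac{\beta_n(r)}{\binom{n-1}{r}}\,c_r,
\qquad
c_r=\sum_{\substack{C\subseteq N\setminus\{i\}\\ |C|=r}}\big(v(C\cup\{i\})-v(C)\big).
\end{equation}
The Shapley value $Sh[v](i)$ is the case $\beta_n(r)=1/n$. The family $\beta=(\beta_n)$ is \textit{polynomial-time computable} if the rational number $\beta_n(r)$ can be computed in time polynomial in $n$.

\medskip
\noindent\textbf{Parameterized Complexity.} We write $\mathrm{poly}$ for a polynomial in the input length that does not depend on the parameter $k$. A problem is \textit{fixed-parameter tractable} if it can be solved in time $g(k)\cdot\mathrm{poly}$ for a computable function $g$.

\section{Parameterized Complexity of Skill-Based Centralities.}
\label{param}

With no bound on the tasks, the Shapley value of a CSG is $\#P$-hard to compute \cite{aziz}. The size of the largest task is enough to confine this difficulty:

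\begin{theorem}[\cite{ibg}]\label{fpt}
Fix a polynomial-time computable family of semivalues $\beta$. The problem
\begin{itemize}
\item[-] [INPUT:] A CSG $\Gamma$ whose tasks have size at most $k$, and a player $i$.
\item[-] [TO COMPUTE:] $\Phi_i^\beta(v)$.
\end{itemize}
can be solved in time $2^k\cdot\mathrm{poly}$. In particular it is fixed-parameter tractable in $k$.
\end{theorem}

\begin{proof}
Since \eqref{semi} is linear in $v$, we may assume that there is one task, of profit $1$. Let $S$ be the set of skills it requires, with multiplicities $m_s$. Take variables $y$ and $x_s$ ($s\in S$), and put
\[
X_j=\prod_{s\in S\cap Sk_j}x_s,\qquad X_C=\prod_{j\in C}X_j,\qquad M=\prod_{s\in S}x_s^{m_s}.
\]
To \textit{cap} a polynomial is to replace each power $x_s^{e}$ by $x_s^{\min(e,m_s)}$ and collect like terms. The exponent of $x_s$ in $X_C$ is $|C\cap P(s)|$, so $X_C$ caps to $M$ exactly when $v(C)=1$. By the distributive law,
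\begin{equation}\label{product}
F:=(X_i-1)\prod_{j\neq i}(1+yX_j)=\sum_{C\subseteq N\setminus\{i\}}y^{|C|}\big(X_{C\cup\{i\}}-X_C\big).
\end{equation}
Hence \textbf{$c_r$ is the coefficient of $y^rM$ after capping $F$.}

Multiply out the $n$ binomials one at a time, capping after each step. This agrees with capping once at the end, because an exponent that has reached its cap never drops below it. Every capped partial product has at most $n\prod_{s\in S}(m_s+1)\leq n2^k$ terms, with integer coefficients of absolute value at most $2^n$. So all the $c_r$, and with them \eqref{semi}, are computed in time $2^k\cdot\mathrm{poly}$.
\end{proof}

\begin{example}
The 9/11 network of \cite{ibg} has four pilots (skill $p$), nine martial artists (skill $a$) and six unskilled players. Its only task is $\{p,a,a\}$. For a pilot,
\[
F=(x_p-1)(1+yx_p)^3(1+yx_a)^9(1+y)^6 .
\]
Since $(x_p-1)x_p$ caps to $0$, the factor $(1+yx_p)^3$ can be dropped. Reading off the coefficient of $x_px_a^2$ after capping gives
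\[
\sum_r c_ry^r=\big((1+y)^9-1-9y\big)(1+y)^6 .
\]
This determines every semivalue of a pilot. The Shapley value, for instance, is $3/26$.
\end{example}

\subsection{Dispensing with Exponential Space.}

The partial products above, like the table of \cite{ibg}, can have exponentially many entries. But \eqref{product} is a polynomial identity, so we may also substitute numbers for the $x_s$. A weighted sum of at most $2^k$ such evaluations determines all the $c_r$, and its terms can be computed independently of one another. This gives a stronger statement:

\begin{theorem}\label{space}
For every polynomial-time computable family $\beta$, the problem in Theorem~\ref{fpt} has an algorithm that runs in time $2^k\cdot\mathrm{poly}$ and uses space $\mathrm{poly}$.
\end{theorem}

\section{An Application: Helping Centralities.}

Suppose that the players are the vertices of a graph $G$, and let $H$ consist of $i$ and its neighbors. The \textit{Helping Shapley value} $HSh[v](i)$ of \cite{ibg} is the expectation of $v(C\cup H)-v(C)$, where $C$ is the set of players preceding $i$ in a uniformly random order. The \textit{helping centrality} is $Help(i)=HSh[v](i)-Sh[v](i)$. These quantities are treated in \cite{ibg} for tasks of size one. A small change to the product handles any size.

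\begin{corollary}\label{help}
Given $G$, a player $i$ and a CSG whose tasks have size at most $k$, both $HSh[v](i)$ and $Help(i)$ can be computed in time $2^k\cdot\mathrm{poly}$ and space $\mathrm{poly}$.
\end{corollary}

\begin{proof}
The size of the random set $C$ is uniform in $\{0,\ldots,n-1\}$, and given its size $C$ is a uniform subset of $N\setminus\{i\}$. So $HSh[v](i)$ is given by \eqref{semi} with $\beta_n(r)=1/n$ and with $C\cup H$ in place of $C\cup\{i\}$. For one task of profit $1$, replace \eqref{product} by
\[
X_H(1+y)^{|H|-1}\prod_{j\notin H}(1+yX_j)-\prod_{j\neq i}(1+yX_j)
=\sum_{C\subseteq N\setminus\{i\}}y^{|C|}\big(X_{C\cup H}-X_C\big).
\]
The left side consists of two products, each with $n-1$ binomial factors, and the new numbers $c_r$ still lie between $0$ and $2^{n-1}$. The proofs of Theorems~\ref{fpt} and~\ref{space} therefore apply to it. Subtracting $Sh[v](i)$ gives $Help(i)$.
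\end{proof}

\section{Related work}

The statement of Theorem~\ref{fpt}, the reduction to one task and the bound of $2^k$ submultisets all come from \cite{ibg}, which contains the only earlier proof we know. Multiplying out \eqref{product} visits essentially the same states as their table. What Theorem~\ref{fpt} simplifies is the argument, whereas Theorem~\ref{space} changes the algorithm.

Generating functions for power indices go back to Cantor's method, used by Mann and Shapley \cite{mann}, and to Brams and Affuso \cite{brams}. Closest to our formula is the multivariate version of Algaba et al.\ \cite{algaba} for games defined by several quotas. A one-task CSG is such a game, with weights $0$ and $1$. Capping is what keeps the number of monomials in the $x_s$ independent of $n$, and it is familiar from dynamic programs for set multicover \cite{hua,shahbazi}. Obtaining Shapley values from counts of coalitions of each size is also standard; see, e.g., \cite{kara}.

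Theorem~\ref{space} follows the strategy of Lokshtanov and Nederlof \cite{ln}, who save space by replacing a table with evaluations. It uses Lagrange's formula for a leading coefficient, in the multivariate form found in Karasev and Petrov \cite{kp}. Splitting a multiple root into distinct roots, as we do modulo $2^n$, is a device known from approximate bilinear algorithms \cite{bini}.

\section{Conclusions, Further Work, Open Problems.}

For a CSG with tasks of size at most $k$ and a polynomial-time computable semivalue, the product \eqref{product} gives two things:
\begin{itemize}
\item[(1).] When \textit{expanded}, a short proof of the $2^k\cdot\mathrm{poly}$ bound of \cite{ibg}.
\item[(2).] When \textit{evaluated}, the same bound in polynomial space.
\end{itemize}
One may also ask about a smaller parameter, the largest number $d$ of \textit{distinct} skills in a task. No exponent in \eqref{product} exceeds $n$, so the proof of Theorem~\ref{fpt} gives time $(n+1)^d\cdot\mathrm{poly}$. Finding a cheapest coalition that completes a task is fixed-parameter tractable in $d$ \cite{bredereck}. We do not know whether the same holds for semivalues.

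\begin{thebibliography}{99}

\bibitem{skibski}
O.~Skibski, T.~P. Michalak, and T.~Rahwan.
Axiomatic characterization of game-theoretic network centralities.
In \textit{Proc. AAAI'17}, pages 698--705, 2017.

\bibitem{tarkowski}
M.~K. Tarkowski, P.~L. Szczepa\'nski, T.~P. Michalak, P.~Harrenstein, and M.~Wooldridge.
Efficient computation of semivalues for game-theoretic network centrality.
\textit{Journal of Artificial Intelligence Research}, 63:145--189, 2018.

\bibitem{ibg}
G.~Istrate, C.~Bonchi\c{s}, and C.~Gatina.
It's not whom you know, it's what you (or your friends) can do: Succint coalitional frameworks for network centralities.
arXiv:1909.11084, 2019.

\bibitem{bachrach}
Y.~Bachrach and J.~S. Rosenschein.
Coalitional skill games.
In \textit{Proc. AAMAS'08}, pages 1023--1030, 2008.

\bibitem{mann}
I.~Mann and L.~S. Shapley.
Values of large games, VI: Evaluating the electoral college exactly.
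RAND Memorandum RM-3158, 1962.

\bibitem{brams}
S.~J. Brams and P.~J. Affuso.
Power and size: A new paradox.
\textit{Theory and Decision}, 7:29--56, 1976.

\bibitem{algaba}
E.~Algaba, J.~M. Bilbao, J.~R. Fern\'andez Garc\'ia, and J.~J. L\'opez.
Computing power indices in weighted multiple majority games.
\textit{Mathematical Social Sciences}, 46(1):63--80, 2003.

\bibitem{dubey}
P.~Dubey, A.~Neyman, and R.~J. Weber.
Value theory without efficiency.
\textit{Mathematics of Operations Research}, 6(1):122--128, 1981.

\bibitem{aziz}
H.~Aziz.
\textit{Algorithmic and complexity aspects of simple coalitional games}.
PhD thesis, University of Warwick, 2009.

\bibitem{hua}
Q.-S. Hua, Y.~Wang, D.~Yu, and F.~C.~M. Lau.
Dynamic programming based algorithms for set multicover and multiset multicover problems.
\textit{Theoretical Computer Science}, 411, 2010.

\bibitem{shahbazi}
N.~Shahbazi, A.~Esmailpour, and S.~Sintos.
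Weighted set multi-cover on bounded universe and applications in package recommendation.
arXiv:2603.12528, 2026.

\bibitem{kara}
A.~Kara, D.~Olteanu, and D.~Suciu.
From Shapley value to model counting and back.
arXiv:2306.14211, 2023.

\bibitem{ln}
D.~Lokshtanov and J.~Nederlof.
Saving space by algebraization.
In \textit{Proc. STOC'10}, pages 321--330, 2010.

\bibitem{kp}
R.~N. Karasev and F.~V. Petrov.
Partitions of nonzero elements of a finite field into pairs.
arXiv:1005.1177, 2010.

\bibitem{bini}
D.~Bini.
Relations between exact and approximate bilinear algorithms. Applications.
\textit{Calcolo}, 17:87--97, 1980.

\bibitem{bredereck}
R.~Bredereck, P.~Faliszewski, R.~Niedermeier, P.~Skowron, and N.~Talmon.
Mixed integer programming with convex/concave constraints: Fixed-parameter tractability and applications to multicovering and voting.
arXiv:1709.02850, 2017.

\end{thebibliography}

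\newpage
\section*{Supplemental Material}

\section{Proof of Theorem~\ref{space}}

We treat the tasks one at a time, in the notation of the proof of Theorem~\ref{fpt}. If some $m_s$ exceeds $n$, no coalition completes the task and we skip it. Otherwise put $B=2^n$ and, for $s\in S$,
\[
A_s=\{1\}\cup\{0,B,2B,\ldots,(m_s-1)B\},\qquad q_s(x)=\prod_{a\in A_s}(x-a).
\]
The set $A_s$ has $m_s+1$ elements, and $q_s(x)\equiv x^{m_s+1}-x^{m_s}\pmod B$. Let $A=\prod_{s\in S}A_s$. We use the convention $0^0=1$.

\begin{lemma}\label{grid}
For every polynomial $F$ in $y$ and the $x_s$ with integer coefficients, the coefficient of $y^r$ in
\begin{equation}\label{sum}
\sum_{a\in A}\frac{F(a,y)}{\prod_{s\in S}q_s'(a_s)}
\end{equation}
is an integer. Modulo $B$, it equals the coefficient of $y^rM$ after capping $F$.
\end{lemma}

\begin{proof}
By linearity we may take $F=\prod_s x_s^{e_s}$. Then \eqref{sum} factors as $\prod_s L_s$, where
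\[
L_s=\sum_{a\in A_s}\frac{a^{e_s}}{q_s'(a)}.
\]
Let $\rho$ be the remainder of $x^{e_s}$ on division by the monic polynomial $q_s$. It has integer coefficients and degree at most $m_s$, and it agrees with $x^{e_s}$ on $A_s$. By Lagrange's interpolation formula, $L_s$ is the coefficient of $x^{m_s}$ in $\rho$.

Division by a monic polynomial commutes with reduction modulo $B$, so $\rho\equiv x^{\min(e_s,m_s)}\pmod B$. Thus $L_s$ is an integer, congruent to $1$ if $e_s\geq m_s$ and to $0$ otherwise. It follows that $\prod_sL_s$ is congruent to $1$ if $F$ caps to $M$, and to $0$ if it does not.
\end{proof}

Apply the lemma to the product \eqref{product}. The marginal contributions in our one-task game are $0$ or $1$, so $0\leq c_r\leq 2^{n-1}<B$. Hence $c_r$ is the least nonnegative residue modulo $B$ of the coefficient of $y^r$ in \eqref{sum}.

It remains to compute \eqref{sum}, which has $|A|\leq\min\{2^k,(n+1)^{|S|}\}$ terms. The elements of each $A_s$ have $O(n)$ bits. So for a given $a\in A$, the polynomial $F(a,y)$ is a product of $n$ factors of degree at most one in $y$, with coefficients of $O(n|S|)$ bits, and it can be expanded in polynomial time. All denominators in \eqref{sum} divide the nonzero integer
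\[
D=\prod_{s\in S}\prod_{a\in A_s}q_s'(a),
\]
which has $O(n^3|S|)$ bits.

Run through $A$, keeping only the current point and $D$ times the current partial sum. The latter is an integer polynomial in $y$ of degree less than $n$, and its coefficients have polynomially many bits because $\log_2|A|\leq|S|\log_2(n+1)$. At the end divide by $D$, reduce modulo $B$, and substitute the resulting $c_r$ into \eqref{semi}. This takes time $2^k\cdot\mathrm{poly}$ and space $\mathrm{poly}$. \qed

\medskip
When the task is an ordinary set, every $A_s$ equals $\{0,1\}$ and \eqref{sum} is the classical inclusion--exclusion sum over the sets of missing skills.

\end{document}
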